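# Adaptive Empirical Bayes Regression With Many Regressors and Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of $K$ regression coefficients from $T$ observations when both the distribution of the coefficients and the error density are unknown. Knox, Stock and Watson (2004) give an estimator that is asymptotically optimal for Gaussian errors and minimax otherwise. We give one that is asymptotically optimal at every error density in a nonparametric class. When $K/T$ is bounded away from zero and one, it attains the risk of the Bayes estimator that knows the prior and the error density and uses the full sample. The result is uniform over all well-conditioned designs and all exchangeable priors with bounded second moment. When $K/T\to0$ and leverage vanishes, a second estimator attains the same benchmark, which is then the Gaussian Bayes risk with the error variance replaced by the inverse Fisher information.

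**Key Words:** Adaptive estimation, compound decisions, equivariant estimation, large model regression

## 1. Introduction

This paper concerns a linear regression with many small coefficients, to be estimated under quadratic loss. Knox, Stock and Watson (2004), henceforth KSW, apply a nonparametric empirical Bayes correction to the ordinary least squares (OLS) estimator. With orthonormal regressors and Gaussian errors, their estimator is asymptotically optimal in the sense of Robbins (1964) and asymptotically minimum risk equivariant. With other errors its limiting risk is unchanged, which makes it minimax. As KSW observe, OLS is then no longer sufficient, and a statistician who knew the error density could generally do better. We show that this lower risk can be reached without knowing the density.

The hard case is KSW's leading one, in which $K$ is proportional to $T$. The residuals do not converge to the errors, so classical adaptive methods do not apply. The posterior does not factor across coefficients, even with orthonormal regressors, and no formula for the Bayes risk is available for a general design.

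We make three contributions. The first and main one is an estimator that attains the full-information Bayes risk when $K$ is proportional to $T$. It is optimal in Robbins' sense at each error density in our class. When the regressors are exchangeable, it is also minimum risk equivariant among all equivariant functions of the data. The errors need only $2+\kappa$ moments, and the design need only be well conditioned.

The second concerns $K=o(T)$, which covers the rest of KSW's nesting $K=\rho T^\delta$. There we compute the optimal risk and attain it. It can be an arbitrarily small fraction of the KSW risk. The third is an example showing that our condition on the error characteristic function cannot be deleted.

These results require i.i.d. errors with a positive density, independent of the regressors, whereas KSW's minimax results allow some serial dependence. We obtain no rate of convergence, and we do not claim that the first estimator can be computed in polynomial time.

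Most related work since KSW retains a Gaussian benchmark. For normal means, Brown and Greenshtein (2009), Jiang and Zhang (2009) and Chen and Wu (2026) sharpen the optimality results, while Greenshtein and Ritov (2009) and Liang and Han (2025) compare coordinatewise and equivariant rules. Mukherjee, Sen and Sen (2023), Han and Zhang (2026) and Fan et al. (2026) estimate the prior in regression and correlated models. Weinstein et al. (2019) propose a permutation benchmark for regression with a specified likelihood.

Two papers are closest to our question. Chen, Deb and Ignatiadis (2026) give regret rates with non-Gaussian errors, including for OLS coefficients, against oracles that observe the summary estimates. Ignatiadis et al. (2023) allow an unknown likelihood in replicated designs and compete with an oracle that has one replicate fewer. We know of no earlier result that attains the full-sample Bayes risk for general designs with an unknown error density. The methods we borrow are credited where they are used.

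Section 2 defines the risks and the estimator. Section 3 gives the main results. Section 4 treats $K=o(T)$ and the counterexample. Proofs are in the Appendix.

## 2. Risk and Estimators

### 2.1 Model, Risk and Benchmarks

In the regression $y=X\beta+\varepsilon$, put $A=X/\sqrt T$ and $b=\sqrt T\beta$, so that

$$y=Ab+\varepsilon. \tag{2.1}$$

The errors are i.i.d. with density $f$, mean zero and variance $\sigma_f^2$, and are independent of $(A,b)$. Unless stated otherwise, $A$ is fixed. Random regressors independent of $b$ are handled by conditioning. Let $\hat b$ be the OLS estimator, $P=A(A'A)^{-1}A'$, $Q=I_T-P$ and $h_t=P_{tt}$. The norm $\|\cdot\|$ is Euclidean.

The frequentist risk, the Bayes risk under a prior $\Pi$, and the optimal Bayes risk are

$$R(b,\tilde b;f)=K^{-1}E\|\tilde b-b\|^2,\qquad r_\Pi(\tilde b;f)=\int R(b,\tilde b;f)\,d\Pi(b),\qquad r^*_\Pi(f)=\inf_{\tilde b}r_\Pi(\tilde b;f).$$

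Thus $R$ is KSW's risk multiplied by $T/K$. The infimum is over all functions of $y$, and is attained by the posterior mean computed from the true $\Pi$ and $f$.

Let $\mathcal P(M)$ be the set of exchangeable priors on $\mathbb R^K$ with $Eb_1^2\le M^2$. It contains the i.i.d. priors $G^K$ with $\int x^2dG\le M^2$. When $\|b\|^2\le KM^2$, it also contains the uniform distribution $\Pi_b$ on the permutations of $b$.

An estimator is *equivariant* if $\tilde b(A\Gamma,y)=\Gamma'\tilde b(A,y)$ for every permutation matrix $\Gamma$. Suppose that the columns of $A$ are exchangeable, as they are when any fixed regressors are listed in random order. The risk of an equivariant estimator, averaged over $A$, is then the same at all permutations of $b$. The posterior mean under $\Pi_b$ is equivariant, so

$$\inf_{\tilde b\ \text{equivariant}}E_AR(b,\tilde b;f)=E_A\,r^*_{\Pi_b}(f). \tag{2.2}$$

With Gaussian errors and $A'A=I_K$, sufficiency of $\hat b$ makes $r^*_{\Pi_b}$ equal to KSW's minimum equivariant risk.

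### 2.2 The Adaptive Empirical Bayes Estimator

Write $\mathcal Fg(u)=\int e^{iux}g(x)dx$, $\varphi=\mathcal Ff$ and $\chi=\mathcal F(xf)$. If $p_t$ is the density of $y_t$ given the other observations, then

$$E(\varepsilon_t\mid y)=\frac{\mathcal F^{-1}[(\chi/\varphi)\,\mathcal Fp_t](y_t)}{p_t(y_t)}. \tag{2.3}$$

For Gaussian errors this is Tweedie's score formula, on which KSW's estimator is based. Denoising an observation through its conditional law given the others also underlies the universal denoiser of Weissman et al. (2005). We estimate $\chi/\varphi$ and $p_t$ separately, using the constants

$$L=\lceil\log\log T\rceil,\qquad \eta=T^{-1/4}(\log T)^{-2},\qquad m=\lceil T^{1/2}(\log T)^{-2}\rceil .$$

*The multiplier.* To each row with $Q_{tt}\ge(1-K/T)/2$, attach a profile in $[-1,1]^{L+1}$. It consists of $Q_{tt}$ followed by the $L$ off-diagonal entries of largest modulus in row $t$ of $Q$, with their signs, in decreasing order of modulus. Divide $[-1,1]^{L+1}$ into cubes of side $2/L$, and let $\mathcal T$ be the set of rows in the most populated cube. Ties are broken by a fixed rule.

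Let $z_t=(Qy)_t/Q_{tt}$ be the leave-one-out residual. Let $\tilde y$ be the residual from regressing $y$ on the single vector $A\mathbf 1$. Define

$$\hat\varphi(u)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}e^{iuz_t},\qquad \hat\chi(u)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\tilde y_te^{iuz_t},$$

$$\hat\lambda=\frac{\hat\chi\,\overline{\hat\varphi}}{|\hat\varphi|^2+1/L},\qquad \hat\omega=\frac1L+\int_{-L}^L\frac{du}{(1+L|\hat\varphi(u)|^2)(1+u^2)}. \tag{2.4}$$

The functions $\hat\varphi$ and $\hat\chi$ estimate $\varphi$ and $\chi$ up to a common factor, which cancels in their ratio. This extends Kotlarski's (1967) device for repeated measurements to general designs.

*The conditional densities.* Let $w_j\propto(1+|j|)^{-2}$ be a probability distribution on $\mathbb Z$. The Pólya urn of Blackwell and MacQueen (1973) gives a sequence in $\mathbb Z^n$ that contains each value $j$ exactly $n_j$ times the probability

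$$W_n=\frac1{n!}\prod_{j:n_j>0}w_j(w_j+1)\cdots(w_j+n_j-1).$$

Draw $(j_i)\sim W_K$, $(k_t)\sim W_T$ and i.i.d. uniform variables $U_t$ on $[0,1)$, all independently. Let $q$ be the density of (2.1) when

$$b_i=\operatorname{sign}(j_i)(\eta j_i)^2,\qquad \varepsilon_t=\eta(k_t+U_t).$$

This density is known to the statistician. Hierarchical priors are used for empirical Bayes in sequence models by Cannella et al. (2026) and Ignatiadis and Kankanala (2026).

Next draw a size uniformly from $\{0,\dots,m-1\}$, and a uniformly random set $S$ of rows of that size. For $t\notin S$, let $q_t$ be the conditional density under $q$ of $y_t$ given the observations outside $S\cup\{t\}$.

*The estimator.* Let $[x]_L$ denote $x$ truncated to $[-L,L]$. Put $\hat\varepsilon_t=0$ for $t\in S$, and otherwise

$$\hat\varepsilon_t=\left[\frac{\hat N_t(y_t)}{q_t(y_t)+\hat\omega^{1/2}}\right]_L,\qquad \hat N_t(x)=\frac1{2\pi}\int_{-L}^Le^{-iux}\hat\lambda(u)\mathcal Fq_t(u)\,du. \tag{2.5}$$

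Averaging over $S$ gives the adaptive empirical Bayes estimator,

$$\hat b^{AEB}=(A'A)^{-1}A'(y-E_S\hat\varepsilon). \tag{2.6}$$

It is equivariant, and it uses none of the constants in the assumptions below.

## 3. Efficiency Results When $K$ Is Proportional to $T$

### 3.1 Asymptotic Efficiency

**Assumption 1:** $0<\rho_0\le K/T\le\rho_1<1$, and the eigenvalues of $A'A$ lie in $[1/C_1,C_1]$.

**Assumption 2:** $\mathcal D$ is an $L^1$-closed set of positive densities with mean zero. There are constants $\kappa\in(0,1]$ and $C_0$ such that every $f\in\mathcal D$ satisfies:

(a) $\int|x|^{2+\kappa}f(x)dx\le C_0$;

(b) $\int\{f(x-u)-f(x)\}^2/f(x)\,dx\le C_0u^2$ for $|u|\le1/C_0$;

(c) $\varphi(u)\ne0$ for almost every $u$.

Part (b) is a finite-difference form of bounded Fisher information. Any finite collection of centered Gaussian, Laplace, logistic, finite normal mixture, or Student $t$ densities (with more than two degrees of freedom) satisfies Assumption 2. Symmetry and log-concavity are not required.

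**Theorem 1:** Under Assumption 2, for every $M<\infty$, as $T\to\infty$,

$$\sup_A\ \sup_{f\in\mathcal D}\ \sup_{\Pi\in\mathcal P(M)}\left\{r_\Pi(\hat b^{AEB};f)-r^*_\Pi(f)\right\}\to0,$$

where the first supremum is over all designs satisfying Assumption 1 with fixed constants.

The proof never evaluates $r^*_\Pi(f)$. It shows that ignorance of $\Pi$ and $f$ costs $o(m)$ in Kullback–Leibler divergence, so the conditional densities can be learned after deleting fewer than $m$ observations. It then shows that side information of $o(\sqrt T)$ nats has asymptotically no effect on the Bayes risk, whatever the prior. The deletion therefore costs nothing in the limit.

### 3.2 Empirical Bayes and Equivariant Optimality

Take $\Pi=G^K$ in Theorem 1, and then take $\Pi=\Pi_b$ and use (2.2).

**Corollary:** Under Assumptions 1 and 2, uniformly in $f\in\mathcal D$:

(a) $r_{G^K}(\hat b^{AEB};f)-r^*_{G^K}(f)\to0$, uniformly over $G$ with $\int x^2dG\le M^2$;

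(b) if $A$ has exchangeable columns, then

$$\sup_{\|b\|^2\le KM^2}\Big\{E_AR(b,\hat b^{AEB};f)-\inf_{\tilde b\ \text{equivariant}}E_AR(b,\tilde b;f)\Big\}\to0 .$$

These are the optimality properties in Theorems 1(b) and 2(b) of KSW, now holding at every $f\in\mathcal D$ and against estimators that use all the data. For a fixed ordering of the regressors, Theorem 1 controls the risk averaged over the permutations of $b$.

### 3.3 Connection with the Gaussian Bound

Let $\operatorname{mmse}(G,v)$ be the Bayes risk for one coefficient with prior $G$, observed with $N(0,v)$ error. Let $G_\Pi$ be the law of $b_1$ under $\Pi$, and let $G_b$ be the empirical distribution of $b$. KSW's minimax value is $\operatorname{mmse}(G,\sigma_f^2)$ in the Bayesian problem and $\operatorname{mmse}(G_b,\sigma_f^2)$ in the frequentist one.

**Theorem 2:** Let Assumption 2 hold, $A'A=I_K$, and $K^{-1}\sum_{t,i}A_{ti}^4\to0$. Then, uniformly over $f\in\mathcal D$ and $\Pi\in\mathcal P(M)$,

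$$r^*_\Pi(f)\le\operatorname{mmse}(G_\Pi,\sigma_f^2)+o(1).$$

The design condition holds in probability when the regressors have bounded fourth moments. Under Assumption 1, $\hat b^{AEB}$ therefore also meets the Gaussian minimax bound on $\mathcal D$. Section 4.1 shows how far below that bound it can go.

We do not use Theorem 2(a) of KSW, which presents $\operatorname{mmse}(G_b,\sigma_f^2)$ as a finite-sample lower bound on equivariant risk in the Gaussian model. That inequality runs the other way and can be strict; see Greenshtein and Ritov (2009).

## 4. Results under Alternative Assumptions

### 4.1 Fewer Regressors

Suppose now that $A'A=I_K$, and put

$$\Lambda=K^{-1}\sum_th_t^2,\qquad \zeta=\Lambda+K^{-1},\qquad J=\lceil\log(e+1/\zeta)\rceil .$$

Bounded fourth moments of the regressors give $E\Lambda\le CK/T$. Thus $\zeta\to0$ in probability under KSW's nesting with any $\delta<1$.

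The estimator takes one scoring step from OLS, as in Stone (1975) and Bickel (1982), with the score fitted by the criterion of Cox (1985). It then applies a correction of KSW's type.

Enumerate the functions $\sin rx$ and $\cos rx$, for positive rational $r$, so that the $j$th function $\psi_j$ has $r\le j$. Put $\Psi=(\psi_1,\dots,\psi_J)'$ and $e=Qy$. Let $\bar\Psi$ and $\hat\Sigma$ be the sample mean and covariance of $\Psi(e_t)$, and let $\hat d$ be the sample mean of the derivative $\dot\Psi(e_t)$. Set

$$\hat c=(\hat\Sigma+I_J/J)^{-1}\hat d,\qquad \hat a=\max(\hat c'\hat d,1/J),\qquad \check b_i=\hat b_i+\hat a^{-1}\sum_tA_{ti}\,\hat c'\{\Psi(e_t)-\bar\Psi\}.$$

Let $\hat g$ be the Gaussian kernel density estimate from $\check b_1,\dots,\check b_K$, with bandwidth $1/J$. The one-step empirical Bayes estimator is

$$\hat b_i^{OEB}=\check b_i+\frac1{\hat a}\,\frac{\hat g'(\check b_i)}{\hat g(\check b_i)+1/J}.$$

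**Theorem 3:** Let Assumption 2 hold, and let the Fisher information $\mathcal I(f)=\int f'^2/f$ be $L^1$-continuous on $\mathcal D$ (as it is when $\mathcal D$ is finite). Along any sequence of orthonormal designs with $\zeta\to0$, uniformly over $f\in\mathcal D$, $\|b\|^2\le KM^2$ and $\Pi\in\mathcal P(M)$:

(a) $R(b,\hat b^{OEB};f)-\operatorname{mmse}(G_b,1/\mathcal I(f))\to0$;

(b) $r^*_{\Pi_b}(f)-\operatorname{mmse}(G_b,1/\mathcal I(f))\to0$;

(c) $r_\Pi(\hat b^{OEB};f)-r^*_\Pi(f)\to0$.

Unless $f$ is Gaussian, $1/\mathcal I(f)<\sigma_f^2$. The improvement on KSW is therefore strict for every non-Gaussian $f\in\mathcal D$ and every nondegenerate limit $G$ of $G_b$. With Laplace errors and $G=N(0,\sigma_f^2)$, the risk falls from $\sigma_f^2/2$ to $\sigma_f^2/3$. With errors $\frac12N(-1,s^2)+\frac12N(1,s^2)$, the ratio of the two risks tends to zero as $s\to0$.

Such gains also occur under Theorem 1. Part (b) holds along every sequence, so its error is below any given tolerance once $\zeta$ is below a fixed threshold. This covers designs with $K=\rho T$ and $h_t\le C\rho$, for small fixed $\rho$ and large $T$.

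### 4.2 Errors Whose Characteristic Function Vanishes

Zeros of characteristic functions are a known obstacle to identification from repeated measurements (Evdokimov and White 2012). They can also make the Bayes risk unattainable.

**Theorem 4:** There are densities $f_0,f_1$ satisfying all of Assumption 2 except (c), priors $G_0,G_1$ with finite variance, orthonormal designs with $T=2K$, and a constant $c>0$ such that, for every $K$ and every estimator $\tilde b$,

$$\max_{s\in\{0,1\}}\left\{r_{G_s^K}(\tilde b;f_s)-r^*_{G_s^K}(f_s)\right\}\ge c .$$

## Appendix

**Definitions and Notation:** The positive constants $C,c$ may change from line to line. We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, $I(\cdot\,;\cdot)$ for mutual information, and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

Uniform statements are proved along arbitrary sequences of designs, priors and densities, passing to subsequences as needed. The index is usually suppressed. By Lemma 1 we may always assume $f\to f_\infty\in\mathcal D$ in $L^1$. Assumption 2(a) then gives $xf\to xf_\infty$ in $L^1$ and $\sigma_f\to\sigma_{f_\infty}$.

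**Lemma 1:** $\mathcal D$ is compact in $L^1$. For all $f\in\mathcal D$ and real $u$,

$$\mathcal I(f)\le C,\qquad \sup f\le C,\qquad H^2(f(\cdot-u),f)\le Cu^2,\qquad |\chi(u)|^2\le C/(1+u^2).$$

*Proof:* Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$, Assumption 2(b) bounds the difference quotients of $\sqrt f$ in $L^2$. So $\sqrt f$ has a weak derivative of squared norm at most $C_0$, which gives the first and third bounds. The others follow from $\sup f\le\int|f'|\le\mathcal I(f)^{1/2}$, from $|\chi|\le\sigma_f$, and from $|u\chi(u)|\le\int|(xf)'|\le1+\sigma_f\mathcal I(f)^{1/2}$. Compactness follows from the Kolmogorov–Riesz theorem. ∎

**Lemma 2:** Let $K\le T$, $\|A\|_{op}\le C$, $f\in\mathcal D$ and $\Pi\in\mathcal P(M)$. Let $p$ be the density of $y$, and let $O$ be the unordered multiset of the coefficients. Then

$$D(p\|q)\le E\,D(p(\cdot\mid O)\|q)\le C\sqrt T/\log^3T.$$

*Proof:* The first inequality is convexity.

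An exchangeable law on $\mathbb Z^n$ gives a sequence probability at most $\prod_jn_j!/n!$, while $W_n$ gives it at least $\prod_{j:n_j>0}(w_jn_j!/n)/n!$. The log ratio of the two is therefore at most

$$\ell=\sum_{j:n_j>0}\log(n/w_j).$$

Suppose $n\le T$ and the labels satisfy $|j_t|\le1+|V_t|/\eta$, where $\sum_tE|V_t|^{2+\kappa}\le CT$. Put $N_0=T^{1/2-\kappa/16}$. For $|j|>N_0$ we have $\log(n/w_j)\le C(|j|/N_0)^{2+\kappa}\log T$. Hence

$$E\ell\le C\{N_0+T(N_0\eta)^{-2-\kappa}\}\log T\le CT^{1/2-\kappa/16}\log^7T. \tag{A.1}$$

Give $b_i$ the label $\operatorname{sign}(b_i)\lfloor|b_i|^{1/2}/\eta\rfloor$, and let $b_i^\circ$ be the corresponding grid point. Then $|b_i-b_i^\circ|\le2\eta|b_i|^{1/2}$. So $\delta=A(b-b^\circ)$ satisfies

$$E\|\delta\|^2\le C\eta^2T,\qquad \sum_tE\delta_t^4\le E\|\delta\|^4\le C\eta^4T^2\le CT. \tag{A.2}$$

Let $q_\varepsilon$ be the joint error density used to define $q$, and put $f_t=f(\cdot-\delta_t)$. Data processing, the chain rule for $(b^\circ,y)$, and convexity give

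$$E\,D(p(\cdot\mid O)\|q)\le E\,D(\text{law of the labels given }O\,\|\,W_K)+E\,D(\otimes_tf_t\|q_\varepsilon).$$

The labels are exchangeable given $O$, so (A.1), with $V_i=|b_i|^{1/2}$, bounds the first term.

For the second term, fix $b$. Let $\bar f=T^{-1}\sum_tf_t$, and let $\bar f_\eta$ be its histogram on the cells $[j\eta,(j+1)\eta)$. Then

$$D(\otimes_tf_t\|q_\varepsilon)=\sum_tD(f_t\|\bar f)+T\,D(\bar f\|\bar f_\eta)+\int(\otimes_tf_t)\log\frac{\bar f_\eta^{\otimes T}}{q_\varepsilon}.$$

We bound these three terms in turn.

We have $f_t\le T\bar f$, and $x\log x-x+1\le C(\sqrt x-1)^2\log T$ on $[0,T]$. Thus $D(f_t\|\bar f)\le CH^2(f_t,\bar f)\log T$. By Lemma 1 and convexity of $H^2$, the first term is at most $C\|\delta\|^2\log T$.

The logarithmic Sobolev inequality on an interval of length $\eta$ states that $\int g\log(g/\bar g)\le C\eta^2\int g'^2/g$, where $\bar g$ is the average of $g$ on the interval. It bounds the second term by $CT\eta^2\mathcal I(\bar f)\le CT\eta^2\mathcal I(f)$.

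The ratio in the third term compares an i.i.d. law for the labels $\lfloor(\varepsilon_t+\delta_t)/\eta\rfloor$ with $W_T$. By (A.2), its expected logarithm is bounded by (A.1).

Since $T\eta^2\log T=\sqrt T/\log^3T$, the lemma follows. ∎

The next lemma is the central step. Telescoping mutual information along a small perturbation of the data is familiar from Montanari (2008). Information bounds on the gap between two oracles are used for Gaussian and Poisson models by Liang and Han (2025).

**Lemma 3:** For each $n$, let $Y=\mu+\varepsilon\in\mathbb R^n$, where the $\varepsilon_t$ are i.i.d. with density $f=f_n\in\mathcal D$ and are independent of $(\mu,Z)$. If $E\|\mu\|^2\le Cn$ and $I(Z;Y)=o(\sqrt n)$, then

$$E\|E(\varepsilon\mid Y,Z)-E(\varepsilon\mid Y)\|^2=o(n).$$

*Proof:* Choose positive integers $k=o(\sqrt n)$ with $I(Z;Y)=o(k)$. Let $\nu$ be the uniform density on $[-1/C_0,1/C_0]$. To each $\varepsilon_t$ add an independent compound Poisson process with unit rate and jump density $\nu$. At time $\tau$, denote the errors, their density and the observations by $\varepsilon^\tau$, $f^\tau$ and $Y^\tau$.

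*Step 1: at some small time, one more jump destroys little information.* Let $U\sim\nu$ be independent of everything else, and put

$$\Delta_t(\tau)=I(Z;Y^\tau)-I(Z;Y^\tau_{-t},Y^\tau_t+U)=I(Z;Y_t^\tau\mid Y^\tau_{-t},Y_t^\tau+U).$$

The numbers of jumps in $(\tau,\tau+1/n]$ are independent of $(Z,Y^\tau)$, so conditioning on them cannot decrease $I(Z;Y^{\tau+1/n})$. For each $t$, the probability of one jump in coordinate $t$ and none elsewhere is $1/(en)$. Applying data processing to all other configurations gives

$$I(Z;Y^{\tau+1/n})\le I(Z;Y^\tau)-\frac1{en}\sum_t\Delta_t(\tau).$$

Sum over $\tau=0,1/n,\dots,(k-1)/n$. For one of these times, which we now fix,

$$n^{-1}\sum_t\Delta_t(\tau)\le e\,I(Z;Y)/k\to0. \tag{A.3}$$

*Step 2: the conclusion holds at that time.* For laws $G,\tilde G$, put $g=G*f^\tau$, $\tilde g=\tilde G*f^\tau$ and $\theta_G=\{G*(xf^\tau)\}/g$. Define

$$d(G,\tilde G)=\iint\left|g(x)-\tilde g(x)\frac{(g*\nu)(w)}{(\tilde g*\nu)(w)}\right|\nu(w-x)\,dx\,dw,$$

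$$\pi(G,\tilde G)=\int\min(1,|\theta_G-\theta_{\tilde G}|)\,g\,dx .$$

We claim that $d(G_n,\tilde G_n)\to0$ implies $\pi(G_n,\tilde G_n)\to0$, along any subsequence and for any laws with bounded second moments.

To see this, pass to weak limits $G_\infty,\tilde G_\infty$. Both $f^\tau\to f_\infty$ and $xf^\tau\to xf_\infty$ in $L^1$. Their convolutions with $G_n$ and $\tilde G_n$ therefore converge in $L^1$, and almost everywhere along a further subsequence. The limits $g_\infty,\tilde g_\infty$ are positive.

By Fatou's lemma, $g_\infty(x)/\tilde g_\infty(x)$ equals the continuous function $(g_\infty*\nu)(w)/(\tilde g_\infty*\nu)(w)$ for almost every $(x,w)$ with $|x-w|<1/C_0$. That function is locally constant, hence constant, and so $g_\infty=\tilde g_\infty$. Assumption 2(c) gives $G_\infty=\tilde G_\infty$. Thus $\theta_{G_n}-\theta_{\tilde G_n}\to0$ almost everywhere, which proves the claim.

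Now let $G_t$ be the law of $\mu_t$ given $(Y^\tau_{-t},Z)$, and let $\tilde G_t$ be its law given $Y^\tau_{-t}$. The quantity $d(G_t,\tilde G_t)$ is the $L^1$ distance between two joint densities whose expected divergence is $\Delta_t(\tau)$. Pinsker's inequality gives $Ed(G_t,\tilde G_t)^2\le2\Delta_t(\tau)$.

The expected second moments of $G_t$ and $\tilde G_t$, averaged over $t$, are bounded. The claim, (A.3) and Markov's inequality therefore give $n^{-1}\sum_tE\pi(G_t,\tilde G_t)\to0$. Moreover,

$$\theta_{G_t}(Y^\tau_t)=E(\varepsilon_t^\tau\mid Y^\tau,Z),\qquad \theta_{\tilde G_t}(Y^\tau_t)=E(\varepsilon^\tau_t\mid Y^\tau),$$

and both have bounded moments of order $2+\kappa$. Hence

$$E\|E(\varepsilon^\tau\mid Y^\tau,Z)-E(\varepsilon^\tau\mid Y^\tau)\|^2=o(n). \tag{A.4}$$

*Step 3: the added noise is undetectable.* The density $f^\tau$ is within $C\tau^2$ of $(1-\tau)f+\tau f*\nu$ in $L^1$. By Assumption 2(b) and Jensen's inequality,

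$$H^2(f^\tau,f)\le C\tau^2+2\tau^2\int(f*\nu-f)^2/f\le C\tau^2.$$

Since $n\tau^2\le k^2/n\to0$, we can couple copies of $\varepsilon$ and $\varepsilon^\tau$, independently of $(\mu,Z)$, so that they coincide with probability tending to one.

The left side of (A.4) is the difference between the minimum mean squared errors without and with $Z$. Take either conditional mean in either model and truncate its coordinates at $\pm B$. This raises its risk by at most $CnB^{-\kappa}$. Using the truncated rule in the other model changes its risk by $o(n)$, by the coupling and Hölder's inequality. Let $n\to\infty$ and then $B\to\infty$. Each minimum mean squared error changes by $o(n)$ between times $0$ and $\tau$, so (A.4) holds at time $0$. ∎

**Lemma 4:** Let $V_1,\dots,V_T$ be independent with $|V_s|\le B$, where $B\ge1$. Let $\Gamma$ be a real $n\times T$ matrix with $n\le T$ and $\|\Gamma\|_{op}\le C$, and let $c_t$ be constants with $|c_t|\le1$. For $j\in\{0,1\}$,

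$$\operatorname{var}\Big(\sum_{t\le n}c_tV_t^je^{iu(\Gamma V)_t}\Big)\le CB^6(1+u^4)n.$$

*Proof:* Let $x$ be the vector of summands, so that $\|x\|^2\le B^2n$. By Taylor's formula, replacing $V_s$ changes the sum by at most

$$2B\,1\{s\le n\}+2B|u|\,|(\Gamma'x)_s|+2B^3u^2\sum_t\Gamma_{ts}^2.$$

Square and sum over $s$, using $\sum_t\Gamma_{ts}^2\le C$ and $\sum_{t,s}\Gamma_{ts}^2\le Cn$. The Efron–Stein inequality gives the result. ∎

**Lemma 5:** Under the conditions of Theorem 1, put $a_{ts}=Q_{ts}/Q_{tt}$ and

$$\gamma(u)=|\mathcal T|^{-1}\sum_{t\in\mathcal T}\prod_{s\ne t}\varphi(ua_{ts}).$$

Define $\lambda$ and $\omega$ by (2.4), with $\varphi\gamma$ and $\chi\gamma$ in place of $\hat\varphi$ and $\hat\chi$. Then:

(a) $E\int_{-L}^L|\hat\lambda-\lambda|\,du+E|\hat\omega-\omega|\le CT^{-c}$;

(b) $\omega\to0$.

*Proof:* (a) Since $\operatorname{tr}Q=T-K$, at least $(T-K)/2$ rows have a profile. So $|\mathcal T|\ge cTL^{-L-1}=T^{1-o(1)}$. Also $z_t=\varepsilon_t+\sum_{s\ne t}a_{ts}\varepsilon_s$, and the matrix $(a_{ts})_{t\in\mathcal T,\,s\le T}$ has bounded operator norm.

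Let $a_0=A\mathbf 1/\|A\mathbf 1\|$, and let $\bar b$ be the average coefficient. Then

$$\tilde y=(I_T-a_0a_0')A(b-\bar b\mathbf 1)-a_0a_0'\varepsilon+\varepsilon .$$

By exchangeability, the second moment matrix of $b-\bar b\mathbf 1$ is a multiple of $I_K-\mathbf 1\mathbf 1'/K$, and the multiple is at most $2M^2$. Conditioning on $\varepsilon$ shows that the first term contributes $O(|\mathcal T|^{-1/2})$ in $L^2$ to $\hat\chi(u)$. So does the second, by the Cauchy–Schwarz inequality.

It remains to study $F_j(\varepsilon)=|\mathcal T|^{-1}\sum_{t\in\mathcal T}\varepsilon_t^je^{iuz_t}$. Its mean is $\varphi\gamma$ for $j=0$ and $\chi\gamma$ for $j=1$. Let $B=T^{1/10}$ and $\varepsilon_t^\circ=\varepsilon_t1\{|\varepsilon_t|\le B\}$. For $|u|\le L$,

$$E|F_j(\varepsilon)-F_j(\varepsilon^\circ)|\le\frac{C}{|\mathcal T|}E\big[(\sqrt T+L\|\varepsilon\|+L\sqrt T)\|\varepsilon-\varepsilon^\circ\|\big]\le\frac{CLT}{|\mathcal T|}B^{-\kappa/2}.$$

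Lemma 4 gives $\operatorname{var}F_j(\varepsilon^\circ)\le CB^6L^4/|\mathcal T|$. Thus $E|\hat\varphi-\varphi\gamma|+E|\hat\chi-\chi\gamma|\le CT^{-c}$ on $[-L,L]$. The functions $\bar z/(|z|^2+1/L)$ and $1/(1+L|z|^2)$ are bounded and Lipschitz with constants $CL$, and (a) follows.

(b) Choose one row $t\in\mathcal T$ for each $T$. Along a subsequence, $\sum_{s\ne t}a_{ts}^2=1/Q_{tt}-1$ converges to some $v<\infty$, and for every $j$ the off-diagonal $a_{ts}$ with the $j$th largest modulus converges to some $\alpha_j$. Profiles in $\mathcal T$ agree to within $2/L$, so these limits are the same for every choice of rows.

Beyond the $j$ largest, the entries are $O(j^{-1/2})$. Near zero, $\log\varphi(x)=-\sigma_f^2x^2/2+O(|x|^{2+\kappa})$, uniformly on $\mathcal D$. Consequently, for every choice of rows,

$$\prod_{s\ne t}\varphi(ua_{ts})\to\exp\Big\{-\tfrac12\sigma_{f_\infty}^2u^2\Big(v-\sum_j\alpha_j^2\Big)\Big\}\prod_j\varphi_\infty(u\alpha_j).$$

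The average $\gamma(u)$ has the same limit. Since $\sum_j\alpha_j^2<\infty$, the limit vanishes only where one of its factors does, which is a null set by Assumption 2(c). Thus $L|\varphi\gamma|^2\to\infty$ almost everywhere, and dominated convergence gives $\omega\to0$. ∎

### Proof of Theorem 1

Since $b=(A'A)^{-1}A'(y-\varepsilon)$, Assumption 1 and Jensen's inequality give

$$r_\Pi(\hat b^{AEB};f)-r^*_\Pi(f)=\frac1KE\|\hat b^{AEB}-E(b\mid y)\|^2\le C(\text{Term A}+\text{Term B}),$$

where, with expectations taken also over $S$,

$$\text{Term A}=\frac1TE\|E(\varepsilon\mid y)-E(\varepsilon\mid y_{-S})\|^2,\qquad \text{Term B}=\frac1TE\|\hat\varepsilon-E(\varepsilon\mid y_{-S})\|^2 .$$

*Term A.* Fix any $S$ with $|S|<m$. The coordinates in $S$ contribute at most $Cm/T$. The vectors $y_S$ and $y_{-S}$ are independent given $b$. The Gaussian bound on entropy then gives

$$I(y_S;y_{-S})\le I(y_S;b)\le\sum_{t\in S}\left\{\tfrac12\log(2\pi eEy_t^2)+\log\sup f\right\}\le Cm\log T=o(\sqrt T).$$

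Apply Lemma 3 with $Y=y_{-S}$ and $Z=y_S$. The lemma holds along every sequence of sets $S$, so Term A tends to zero.

*Term B.* For $t\notin S$, let $G_t$ be the law of $(Ab)_t$ given the observations outside $S\cup\{t\}$. Put $p_t=G_t*f$ and $N_t=G_t*(xf)$. Then

$$\theta_t:=E(\varepsilon_t\mid y_{-S})=N_t(y_t)/p_t(y_t).$$

For $t\in S$, both $\hat\varepsilon_t$ and $E(\varepsilon_t\mid y_{-S})$ are zero. Write $\bar E$ for $E\,T^{-1}\sum_{t\notin S}$.

We use the chain rule to pass from joint to conditional densities, as in Yang and Barron (1999). Let $D_j$ be the divergence between the marginals of $p$ and $q$ on the complement of a set of size $j$, averaged over such sets. Then $D_j-D_{j+1}$ is the average of $E\,D(p_t\|q_t)$ over $|S|=j$ and $t\notin S$. Summing over $j<m$, and using Pinsker's inequality and Lemma 2,

$$\bar E\|p_t-q_t\|_1^2\le2D(p\|q)/m\le C/\log T. \tag{A.5}$$

Define $N_t^\circ$ as $\hat N_t$ in (2.5), with $\lambda$ and $p_t$ in place of $\hat\lambda$ and $q_t$. Put $s=\omega^{1/2}$, which is nonrandom, and $\theta_t^\circ=N_t^\circ(y_t)/\{p_t(y_t)+s\}$.

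We first compare $\hat\varepsilon_t$ with $[\theta^\circ_t]_L$. Both denominators are at least $L^{-1/2}$, and $|\lambda|\le CL^{1/2}$. Furthermore,

$$\sup_x|\hat N_t-N_t^\circ|\le\int_{-L}^L|\hat\lambda-\lambda|\,du+CL^{3/2}\|q_t-p_t\|_1 .$$

Since $p_t\le\sup f\le C$, we also have $\bar E|q_t(y_t)-p_t(y_t)|\le C\bar E\|q_t-p_t\|_1$. By (A.5) and Lemma 5(a),

$$\bar E(\hat\varepsilon_t-[\theta_t^\circ]_L)^2\le2L\,\bar E\big|\hat\varepsilon_t-[\theta_t^\circ]_L\big|\le CL^C\{(\log T)^{-1/2}+T^{-c}\}\to0. \tag{A.6}$$

We next compare $\theta_t^\circ$ with $\theta_t$. We have $|\mathcal FN_t|\le|\chi|$ and

$$\mathcal FN_t^\circ=\mathcal FN_t\cdot\frac{L|\varphi\gamma|^2}{1+L|\varphi\gamma|^2}\,1\{|u|\le L\}.$$

Plancherel's identity and Lemma 1 give $\int(N_t^\circ-N_t)^2\le C\omega$, whatever $G_t$ is. Neither function depends on $y_t$, so

$$\bar E\left(\theta_t^\circ-\frac{N_t(y_t)}{p_t(y_t)+s}\right)^2=\bar E\int\frac{(N_t^\circ-N_t)^2p_t}{(p_t+s)^2}\le\frac{C\omega}s=C\omega^{1/2}\to0. \tag{A.7}$$

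The remaining difference from $\theta_t$ is $\theta_ts/\{p_t(y_t)+s\}$. For every $B$,

$$\bar E\frac s{p_t(y_t)+s}\le2Bs+\bar E\,1\{|y_t|>B\}\le2Bs+C/B^2 .$$

The left side therefore tends to zero. Because $\bar E|\theta_t|^{2+\kappa}\le C_0$, Hölder's inequality and (A.7) give $\bar E(\theta_t^\circ-\theta_t)^2\to0$.

Finally, $|[\theta_t^\circ]_L-\theta_t|\le|\theta_t^\circ-\theta_t|+|\theta_t|1\{|\theta_t|>L\}$. Together with (A.6), this shows that Term B tends to zero. ∎

### Proof of Theorem 2

The function $\operatorname{mmse}(G,v)$ is continuous under $G_n\Rightarrow G$ and $v_n\to v>0$. Indeed, the posterior means of the Gaussian error converge locally uniformly and have bounded fourth moments.

Pass to a subsequence with $G_\Pi\Rightarrow G$. Let $\theta$ be the posterior mean of a $N(0,\sigma_{f_\infty}^2)$ error under the prior $G$, and use the estimator $\hat b_i-[\theta(\hat b_i)]_B$.

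Outside a set of $o(K)$ columns, $\max_t|A_{ti}|\to0$ uniformly. For those columns, Lindeberg's theorem gives $\hat b_i-b_i\Rightarrow N(0,\sigma_{f_\infty}^2)$ uniformly. For all columns, $\hat b_i-b_i$ is independent of $b_i$ and has a bounded moment of order $2+\kappa$, by the Marcinkiewicz–Zygmund inequality. The risk of this estimator thus converges to its Gaussian value, which tends to $\operatorname{mmse}(G,\sigma_{f_\infty}^2)$ as $B\to\infty$. ∎

### Proof of Theorem 3

Call a quantity *negligible* if it is $O(J^C\zeta^c)$ uniformly in $b\in\mathbb R^K$. Since $\sum_th_t=K$, we have $K/T\le\Lambda$, and Jensen's inequality gives

$$K^{-1}\sum_th_t^{1+x}\le\Lambda^x\qquad(0\le x\le1). \tag{A.8}$$

Put $v_0=1/\mathcal I(f_\infty)$. In parts (a) and (b), pass to a subsequence with $G_b\Rightarrow G$. By continuity, $\operatorname{mmse}(G_b,1/\mathcal I(f))\to\operatorname{mmse}(G,v_0)$.

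**Part (a):**

*The score.* Let $\Sigma=\operatorname{var}\Psi(\varepsilon_1)$ and $d=E\dot\Psi(\varepsilon_1)$. Put $c_*=(\Sigma+I_J/J)^{-1}d$, $a=c_*'d$ and $\psi=c_*'(\Psi-E\Psi(\varepsilon_1))$. Integration by parts shows that $c_*$ minimizes

$$\int\{x'(\Psi-E\Psi(\varepsilon_1))+f'/f\}^2f+\|x\|^2/J$$

over $x\in\mathbb R^J$, and that the minimum is $\mathcal I(f)-a$.

For a fixed finitely supported $x$, this criterion converges to its unpenalized value at $f_\infty$, because $\mathcal I(f)\to\mathcal I(f_\infty)$. The $\psi_j$ span a dense subspace of $L^2(f_\infty)$, so the minimum tends to zero. Hence

$$a\to1/v_0,\qquad v:=E\psi(\varepsilon_1)^2/a^2\to v_0 .$$

Since $T^{-1}E\|e-\varepsilon\|^2=\sigma_f^2K/T$, the errors $\hat\Sigma-\Sigma$ and $\hat d-d$ are negligible in mean. So are $\hat c-c_*$ and $1/\hat a-1/a$. Being bounded by $J^C$, they are negligible in every fixed $L^p$.

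*The scoring step.* Fix $j\le J$ and put $\delta_t=\dot\psi_j(\varepsilon_t)-d_j$. Taylor's formula gives

$$\psi_j(e_t)=\psi_j(\varepsilon_t)-d_j(P\varepsilon)_t-x_t+\varrho_t,\qquad x_t=\delta_t\sum_{s\ne t}P_{ts}\varepsilon_s,$$

where $|\varrho_t|\le J^C\{h_t|\varepsilon_t|+|(P\varepsilon)_t|^{1+\kappa/2}\}$. The Marcinkiewicz–Zygmund inequality gives $E|(P\varepsilon)_t|^{2+\kappa}\le Ch_t^{1+\kappa/2}$. By (A.8), $K^{-1}E\|\varrho\|^2$ is negligible.

Let $\tilde P$ be the projection on the span of $\mathbf 1$ and the columns of $A$. We have $Ex_t^2\le J^Ch_t$, and $Ex_tx_s=P_{ts}^2(E\delta_1\varepsilon_1)^2$ for $s\ne t$. Using $|\tilde P_{ts}|\le(\tilde P_{tt}+\tilde P_{ss})/2$,

$$E\|\tilde Px\|^2\le J^C\sum_t\tilde P_{tt}h_t\le J^C(K\Lambda+1).$$

This also bounds $E\|A'(I_T-\mathbf 1\mathbf 1'/T)x\|^2$. Removing the sample mean from $\psi_j(\varepsilon)-E\psi_j(\varepsilon)$, or from $P\varepsilon$, changes that vector by one whose expected squared norm is $O(1)$. Therefore

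$$A'(I_T-\mathbf 1\mathbf 1'/T)\psi_j(e)=A'\{\psi_j(\varepsilon)-E\psi_j(\varepsilon)\}-d_jA'\varepsilon+\text{remainder},$$

and $K^{-1}E\|\text{remainder}\|^2$ is negligible.

Multiply by $\hat c_j/\hat a$ and sum over $j$. The norms of the two leading terms, divided by $\sqrt K$, have moments of order $2+\kappa$ bounded by $J^C$. By Hölder's inequality we may replace $\hat c/\hat a$ by $c_*/a$. The term in $A'\varepsilon$ then cancels $\hat b-b$, so that

$$K^{-1}E\|\check b-b-\xi\|^2\ \text{is negligible},\qquad \xi=A'\psi(\varepsilon)/a. \tag{A.9}$$

*The empirical Bayes step.* Let $W\sim N(0,1)$. If $|F'''(z)|\le B(1+|z|)$, Lindeberg's replacement argument gives

$$|EF(\xi_i)-EF(\sqrt vW)|\le BJ^C\sum_t|A_{ti}|^3. \tag{A.10}$$

By (A.8), the average over $i$ of the last sum is at most $\Lambda^{1/2}$.

Combine (A.9), (A.10) and Lemma 4. The empirical characteristic function of $\check b$ differs in mean from the characteristic function of $G_b*N(0,v)$ by $(1+|u|^3)$ times a negligible quantity. Let $g$ be the density of $G_b*N(0,v+J^{-2})$. By Fourier inversion, $E\sup|\hat g-g|$ and $E\sup|\hat g'-g'|$ are negligible, and both suprema are bounded by $J^C$.

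The function $\ell=g'/(g+1/J)$ and its first three derivatives are bounded by $J^C$. Using (A.9) and (A.10) again, we find that $R(b,\hat b^{OEB};f)$ differs negligibly from

$$E\{\sqrt vW+a^{-1}\ell(V+\sqrt vW)\}^2,\qquad V\sim G_b\ \text{independent of }W. \tag{A.11}$$

Now $|\ell|\le|g'/g|$, and $g'/g$ has a bounded fourth moment under $g$. The density of $V+\sqrt vW$ is eventually at most $2g$. Thus (A.11) is bounded uniformly in $b\in\mathbb R^K$, and its integrand is uniformly integrable. When $G_b\Rightarrow G$, the function $\ell$ converges locally uniformly to the logarithmic derivative of the density of $G*N(0,v_0)$. By Tweedie's formula, (A.11) converges to $\operatorname{mmse}(G,v_0)$.

**Part (b):** Part (a) gives the upper bound. For the lower bound, note that $\sum_{t,i}A_{ti}^4\le K\Lambda$. All but $K\Lambda^{1/2}$ of the columns therefore have $\max_tA_{ti}^4\le\Lambda^{1/2}$. Divide these columns into blocks of a fixed size $k$, discarding fewer than $k$.

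For a block $\mathcal B$, reveal the coefficients outside it. This cannot increase the Bayes risk. What remains is the experiment $A_{\mathcal B}x+\varepsilon$, with a uniform prior on the permutations of a known vector $x\in\mathbb R^k$. Let $\pi_T(x)$ be its total Bayes risk. The vector $x$ is a sample without replacement from $b$, so its law converges to $G^k$. For each $T$, select the block with the smallest $E\pi_T(x)$.

Since $f\to f_\infty$ and $\mathcal I(f)\to\mathcal I(f_\infty)$, the derivatives $(\sqrt f)'$ converge weakly in $L^2$ with convergent norms, and hence strongly. So the squared scores are uniformly integrable, and

$$\big\|\sqrt{f(\cdot-u)}-\sqrt f+u(\sqrt f)'\big\|_2=o(|u|)$$

uniformly along the sequence. In addition, $A_{\mathcal B}'A_{\mathcal B}=I_k$ and the entries of $A_{\mathcal B}$ tend uniformly to zero.

Under these conditions, Le Cam's second lemma (Hájek and Šidák 1967, ch. VI) shows that, for $x_T\to x$, the likelihood ratio $\mathcal L_T$ against the zero vector satisfies

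$$\log\mathcal L_T(x_T)=x'\Xi_T-\|x\|^2/(2v_0)+o_P(1),\qquad \Xi_T=-A_{\mathcal B}'(f'/f)(\varepsilon)\Rightarrow N(0,I_k/v_0).$$

Summing over permutation matrices $\Gamma$, we can write

$$\pi_T(x)=E_0\min_z\frac1{k!}\sum_\Gamma\mathcal L_T(\Gamma x)\|z-\Gamma x\|^2 .$$

The integrand is a nonnegative continuous function of $x$ and the likelihood ratios. Hence $\liminf\pi_T(x_T)\ge\pi_\infty(x)$, where $\pi_\infty$ is the corresponding risk for the observation $Y\sim N(x,v_0I_k)$. Skorokhod's representation and Fatou's lemma give

$$\liminf r^*_{\Pi_b}(f)\ge k^{-1}E\|x-E(x\mid Y,O)\|^2,$$

where $x\sim G^k$ and $O$ is its multiset.

Apply Lemma 2 with $A=I_k$ and Gaussian errors. It gives $I(O;Y)\le E\,D(p(\cdot\mid O)\|q)=o(\sqrt k)$. By Lemma 3 with $Z=O$, the right side of the last display converges to $\operatorname{mmse}(G,v_0)$ as $k\to\infty$.

**Part (c):** An exchangeable $\Pi$ is a mixture of the priors $\Pi_b$, so $r^*_\Pi\ge\int r^*_{\Pi_b}\,d\Pi(b)$. Apply (a) and (b) on $\|b\|^2\le KB^2$, and the uniform bound on (A.11) elsewhere. By Markov's inequality, the excess risk is at most $o(1)+CM^2/B^2$. Let $B\to\infty$. ∎

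### Proof of Theorem 4

Let $g(x)\propto k(x-1)+k(x+1)$, where $k(x)=\{\sin(x/6)/x\}^6$. This is an even density with $g(x)\asymp(1+|x|)^{-6}$ and $|g'|\le Cg$, and $\mathcal Fg$ is supported in $[-1,1]$. Put $g_r(x)=g(x)\cos rx$. For $s\in\{0,1\}$ and a small $c_0>0$, define

$$f_s(x)=g(x)+c_0g_{10}(x-s)+c_0g_{100}(x-2s),\qquad \pi_s(x)=g(x)+c_0g_{210}(x+s).$$

The transforms of the perturbations vanish near zero, so these are densities with mean zero. They are comparable to $g$ and have bounded logarithmic derivatives. Thus $f_0,f_1$ satisfy Assumption 2(a) and (b).

Let column $i$ of $A$ have entries $(1,2)/\sqrt5$ in rows $2i-1$ and $2i$, and zeros elsewhere. Let $G_s$ be the law of $\sqrt5\,V$, where $V\sim\pi_s$. The data are then i.i.d. pairs $(y_1,y_2)=(V+\varepsilon_1,2V+\varepsilon_2)$, with characteristic function

$$\Phi(u,v)=\mathcal F\pi_s(u+2v)\,\mathcal Ff_s(u)\,\mathcal Ff_s(v).$$

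If $\Phi(u,v)\ne0$, then $(u,v)$ is coordinatewise within one of $10(j,l)$, where $j,l\in\{0,\pm1,\pm10\}$ and $j+2l\in\{0,\pm21\}$. The only solutions are $(0,0)$ and $\pm(1,10)$. Near the first, no factor depends on $s$. Near the others, $s$ enters through $e^{-is(u+2v)}e^{isu}e^{2isv}=1$. So the data have the same law for $s=0$ and $s=1$.

Near $u=10$, however, $\mathcal Ff_1(u)=e^{iu}\mathcal Ff_0(u)$. Differentiating this identity gives

$$E_1\big[\varepsilon_1e^{i(10y_1+100y_2)}\big]-E_0\big[\varepsilon_1e^{i(10y_1+100y_2)}\big]=\Phi(10,100)=(c_0/2)^3\ne0.$$

The two posterior means $\theta_0,\theta_1$ of $b_1=\sqrt5(y_1-\varepsilon_1)$ therefore differ with positive probability. The excess risk of an estimator is its mean squared distance from the posterior mean. The two excess risks thus sum to at least $\frac12E(\theta_0-\theta_1)^2>0$, which does not depend on $K$. ∎
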